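# MINIMAX LIMITS FOR MULTIPLE FUNCTION-ON-FUNCTION LINEAR REGRESSION IN THE EIGENBASIS OF THE RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal component methods for function-on-function regression expand each coefficient surface in the eigenfunctions of the response and the predictor. The $(k,l)$th coefficient is assumed to be $O(k^{-\gamma_1}l^{-\gamma_2})$, and the available rates require $\gamma_1>1/2$. We find the exact order of the minimax integrated squared error for every real $\gamma_1$ and every $\gamma_2>1/2$. We assume fully observed sub-Gaussian curves, polynomial eigenvalues, and a fixed number of uniformly noncollinear predictors. There are two explicit thresholds for $\gamma_1$, both below $1/2$. Above the upper one, the scalar-response rate is attainable. Between them, the rate is polynomially slower. At or below the lower one, neither estimation nor variable selection can be uniformly consistent, however large the nonzero coefficients are. A least-squares estimator, tuned with the parameters of the class, attains the minimax rate by giving the later response components more predictor components than the leading ones. Between the lower threshold and $1/2$, linear smoothers that treat all response directions alike lose a power of $n$, even with oracle truncation of the response.

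*Key words and phrases:* Functional data analysis, functional principal component analysis, group SCAD, minimax lower bound, selection consistency.

## 1. Introduction

In a function-on-function regression, the effect of each predictor curve on the response curve is described by a surface. Functional principal component analysis (FPCA) reduces this surface to an array $b_{kl}$, where $k$ indexes the eigenfunctions of the response and $l$ those of the predictor (Yao, Müller and Wang (2005)). Cai, Xue and Cao (2022) kept a rectangle of this array for each of several predictors, and selected predictors with a group version of the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001).

They assumed response and predictor eigenvalues of orders $k^{-\alpha_1}$ and $l^{-\alpha_2}$, together with
$$|b_{kl}|\le Ck^{-\gamma_1}l^{-\gamma_2},\tag{1.1}$$
where $\gamma_1>\alpha_1/2+1$ and $\gamma_2>\alpha_2/2+1$. When also $\gamma_2>2$ and $\gamma_1\ge2\gamma_2-1$, they obtained the rate $n^{-(2\gamma_2-3/2)/(\alpha_2+2\gamma_2)}$. We ask how far the rate and the condition on $\gamma_1$ can be improved.

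For a scalar response, the minimax rate is $n^{-\theta}$, with $\theta=(2\gamma_2-1)/(\alpha_2+2\gamma_2)$ (Hall and Horowitz (2007)). The work closest to ours is Imaizumi and Kato (2018), who expanded both arguments in the eigenbasis of a single predictor. They proved that $n^{-\theta}$ remains minimax for a functional response when $\gamma_1>1/2$ and $\gamma_2>\alpha_2/2+1$, and that the estimator of Crambes and Mas (2013) attains it. In their range, neither $\gamma_1$ nor the FPCA of the response matters for the rate. Optimal prediction over reproducing kernel classes was studied by Lian (2015), Sun et al. (2018), and Yan and Yao (2026).

Shrinking different response directions by different amounts is an old idea (Brown and Zidek (1980); Breiman and Friedman (1997)). In operator learning, Jin et al. (2022) used ridge parameters that increase with the output frequency. They and Chen and Sanz-Alonso (2026) obtained rates with an input-side and an output-side term, measuring output smoothness in a prescribed scale. In (1.1), by contrast, the output basis is unknown and depends on the regression coefficient itself. Because the signal cannot have more variance than the response in any direction, this dependence imposes a second constraint on the array. That constraint drives our results.

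We make three contributions, under the conditions of Section 3. First, we show that the minimax risk is of the order
$$R_n=\sum_{k,l\ge1}r_n(k,l),\qquad r_n(k,l)=\min\left\{k^{-2\gamma_1}l^{-2\gamma_2},\ \frac{k^{-\alpha_1}l^{\alpha_2}}{n+k+l}\right\},\tag{1.2}$$
for all real $\gamma_1$ and all $\gamma_2>1/2$. In particular, if $\alpha_1\ge2$ and $\gamma_2>\alpha_2/2+1$, the rate $n^{-\theta}$ is attainable with no decay in $k$ in (1.1). Second, we show that predictors whose coefficient norms exceed a fixed small level can be selected with uniform consistency exactly when $R_n$ is finite. Third, when $\gamma_1<1/2$ and $R_n$ is finite, we find the best rate available to linear smoothers followed by response truncation. It is polynomially slower than $R_n$, and the lower bound also covers the group SCAD estimator.

Section 2 sets out the model and the estimator. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

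## 2. Model and Estimation Method

### 2.1. Function-on-function linear model

We observe $n$ independent copies $(\boldsymbol X_i,Y_i)$ of centered curves $\boldsymbol X=(X_1,\ldots,X_p)$ and $Y$ satisfying
$$Y(t)=\sum_{j=1}^p\int_{\mathcal S}\beta_j(t,s)X_j(s)\,ds+\epsilon(t),\qquad t\in\mathcal T.\tag{2.1}$$
Here $p$ is fixed, each $\beta_j$ is square-integrable, and $\epsilon$ is independent of $\boldsymbol X$. We write (2.1) as $Y=B\boldsymbol X+\epsilon$, where $B$ maps $\mathcal H=L_2(\mathcal S)^p$ to $L_2(\mathcal T)$. For operators and matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm, so $\|B\|^2=\sum_j\|\beta_j\|^2$. We write $g\otimes f$ for the map $h\mapsto\langle f,h\rangle g$.

Let $W$, $\Gamma$, $C_{X_j}$, and $C_\epsilon$ be the covariance operators of $Y$, $\boldsymbol X$, $X_j$, and $\epsilon$, and let $D={\rm diag}(C_{X_1},\ldots,C_{X_p})$. Then
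$$W=B\Gamma B^*+C_\epsilon,\qquad\Gamma\preceq pD.\tag{2.2}$$
Let $(w_k,\phi_k)$ and $(\rho_{jl},\psi_{jl})$ be the ordered eigenpairs of $W$ and $C_{X_j}$. The eigenfunctions are assumed to form orthonormal bases. We regard $\psi_{jl}$ as an element of the $j$th factor of $\mathcal H$, and set $b_{jkl}=\langle\phi_k,B\psi_{jl}\rangle$.

For $x\ge0$, let $\Pi_x$ project onto the span of $\{\phi_k:k\le x\}$, and let $P_x$ project onto the span of $\{\psi_{jl}:j\le p,\ l\le x\}$. Hats on these symbols denote empirical versions, computed from $\hat W=n^{-1}\sum_iY_i\otimes Y_i$ and from the diagonal blocks of $\hat\Gamma=n^{-1}\sum_i\boldsymbol X_i\otimes\boldsymbol X_i$.

### 2.2. Estimation method

Put $\bar\gamma_1=\min(\gamma_1,1/2)$, $u=\alpha_1-2\bar\gamma_1$, and $v=\alpha_2+2\gamma_2$. For a small constant $c_0\in(0,1)$, define
$$k_n=\lfloor c_0n\rfloor,\qquad m_k=\min\{\lfloor(nk^u)^{1/v}\rfloor,\ k_n\},\quad k\ge1.\tag{2.3}$$
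We regress the $k$th estimated response score on the first $m_k$ estimated scores of every predictor:
$$\tilde b_k=\mathop{\rm argmin}_{f\in{\rm ran}\,\hat P_{m_k}}\sum_{i=1}^n\big(\langle Y_i,\hat\phi_k\rangle-\langle\boldsymbol X_i,f\rangle\big)^2,\qquad\tilde B=\sum_{k=1}^{k_n}\hat\phi_k\otimes\tilde b_k.\tag{2.4}$$
Ties are resolved by minimum norm. To control the expected loss, we replace $\tilde B$ by zero if $\|\tilde B\|>n$. Note that $m_k$ is *nondecreasing* in $k$.

Let $\tilde\beta_1,\ldots,\tilde\beta_p$ be the kernels of $\tilde B$. For selection, apply the group SCAD thresholding rule with parameters $\lambda_n>0$ and $a>2$ to each $\tilde\beta_j$, and call the result $\hat\beta_j$. We use only two properties of this rule: $\hat\beta_j=0$ if $\|\tilde\beta_j\|\le\lambda_n$, and $\hat\beta_j=\tilde\beta_j$ if $\|\tilde\beta_j\|>a\lambda_n$.

## 3. Asymptotic Properties

Fix $\alpha_1,\alpha_2>1$, $\gamma_2>1/2$, $\gamma_1\in\mathbb R$, and $A\ge1$. The letters $c$ and $C$ denote positive constants that depend only on these parameters, $p$, and $c_0$. Let $\mathcal F$ be the class of laws that satisfy (2.1) and the following conditions:

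**(A1)** $\mathbb Ee^{\langle\boldsymbol X,f\rangle}\le e^{A\langle f,\Gamma f\rangle}$ and $\mathbb Ee^{\langle\epsilon,g\rangle}\le e^{A\langle g,C_\epsilon g\rangle}$, for all $f$ and $g$.

**(A2)** $A^{-1}\le k^{\alpha_1}w_k\le A$ and $A^{-1}\le l^{\alpha_2}\rho_{jl}\le A$, for all $j,k,l$.

**(A3)** $|b_{jkl}|\le Ak^{-\gamma_1}l^{-\gamma_2}$, for all $j,k,l$.

**(A4)** $\Gamma\succeq A^{-1}D$.

Condition (A1) is stronger than the fourth-moment condition (C1) of Cai, Xue and Cao (2022). Condition (A2) is their (C2) without eigenvalue spacing, (A3) is their (C3) with a wider range of exponents, and (A4) is the operator form of their (C6).

Our lower bounds hold in a subclass $\mathcal F_0\subset\mathcal F$. It consists of the Gaussian laws with independent predictors, known eigenfunctions, $w_k=k^{-\alpha_1}$, $\rho_{jl}=l^{-\alpha_2}$, and $A=1$. These laws also satisfy their moment and spacing conditions.

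Define two thresholds $\gamma_{\rm cons}<\gamma_{\rm rate}<1/2$ by
$$\gamma_{\rm rate}=\frac12-\Big(\gamma_2-\frac12\Big)\frac{\alpha_1-1}{\alpha_2+1},\qquad\gamma_{\rm cons}=\frac12-\Big(\gamma_2-\frac12\Big)\max\Big\{\frac{\alpha_1}{\alpha_2+1},\frac{\alpha_1-1}{\alpha_2}\Big\}.$$
Recall that $\theta=(2\gamma_2-1)/v$, and let
$$q=\max\Big\{\frac{u+1}v,\frac u{v-1}\Big\},\qquad\sigma=2\gamma_2-1-\frac{1-2\bar\gamma_1}q,$$
$$\theta_1=\sigma\min(q,1),\qquad\theta_2=\frac\sigma{\sigma+\alpha_2+1}.$$
Direct calculation shows that $\sigma>0$ if and only if $\gamma_1>\gamma_{\rm cons}$, and that
$$qv-u=\max(1,q).\tag{3.1}$$

**Theorem 1.** *Let $\gamma_1>\gamma_{\rm cons}$, and let $c_0$ be sufficiently small. The following hold for all large $n$.*

(a) (Order of the risk)
$$R_n\asymp\begin{cases}n^{-\theta},&\gamma_1>\gamma_{\rm rate},\\ n^{-\theta}\log n,&\gamma_1=\gamma_{\rm rate},\\ n^{-\theta_1},&\gamma_{\rm cons}<\gamma_1<\gamma_{\rm rate}.\end{cases}$$

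(b) (Lower bound) *Every estimator $\check B$ satisfies $\sup_{\mathcal F_0}\Pr(\|\check B-B\|^2\ge cR_n)\ge1/3$.*

(c) (Upper bound) $\sup_{\mathcal F}\mathbb E\|\tilde B-B\|^2\le CR_n$.

(d) (Selection consistency) *Take any law in $\mathcal F$ whose nonzero $\beta_j$ all have norm greater than $(a+1)\lambda_n$. With probability at least $1-CR_n/\lambda_n^2$, we have $\{j:\hat\beta_j\ne0\}=\{j:\beta_j\ne0\}$ and $\sum_j\|\hat\beta_j-\beta_j\|^2\le\|\tilde B-B\|^2$.*

**Remark 1.** The squared correlation between the $k$th response score and the $l$th predictor score can be of order $k^{\alpha_1-2\gamma_1}l^{-v}$. For $\gamma_1<\alpha_1/2$, this grows with $k$, which is why the later response components receive more regressors. The terms $k$ and $l$ in $n+k+l$ arise because a cross-correlation operator is a contraction (Baker (1973)). Parts (b) and (c) also show that not knowing the eigenbases costs at most a constant factor.

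**Theorem 2.** *Let $\gamma_1\le\gamma_{\rm cons}$. Then $R_n=\infty$, and the following hold for every $n\ge1$ and $x>0$.*

(a) (No uniform estimation) *Every estimator $\check B$ satisfies $\sup_{\mathcal F_0}\Pr(\|\check B-B\|\ge x)\ge1/3$.*

(b) (No uniform selection) *Let $\Pr_0$ be the law in $\mathcal F_0$ with $B=0$. Every data-dependent set $\check S\subset\{1,\ldots,p\}$ satisfies*
$$\Pr\nolimits_0(1\in\check S)+\sup_{\mathcal F_0:\ \|\beta_1\|\ge x}\Pr(1\notin\check S)\ge1.$$

We next show that the usual estimators cannot reach $R_n$ when $\gamma_1<1/2$. Call $\sum_iY_i\otimes g_i$ a *linear smoother* if $g_1,\ldots,g_n\in\mathcal H$ are measurable functions of $\boldsymbol X_1,\ldots,\boldsymbol X_n$. Examples are principal component regression, Tikhonov regularization (Benatia, Carrasco and Florens (2017)), and any other spectral filter of $\hat\Gamma$.

**Theorem 3.**

(a) (Lower bound for smoothers) *Let $\gamma_{\rm cons}<\gamma_1<1/2$. Then $\theta_2<\min(\theta,\theta_1)$. Let $\mathcal L_n$ be any family of at most $n^\nu$ linear smoothers, with $\nu$ fixed. There is a sequence of laws in $\mathcal F_0$, with $\min_j\|\beta_j\|\ge(4p)^{-1/2}$, along which*
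$$\Pr\Big\{\min_{\check B\in\mathcal L_n}\ \min_{1\le k\le n}\|\hat\Pi_k\check B-B\|^2\ge cn^{-\theta_2}\Big\}\to1.$$

(b) (Sharpness) *Let $\gamma_1>\gamma_{\rm cons}$ and $\gamma_1\ne1/2$. With the common level $m_k\equiv\lfloor n^{1/(\sigma+\alpha_2+1)}\rfloor$ and sufficiently small $c_0$, the estimator (2.4) has risk $O(n^{-\theta_2})$ uniformly over $\mathcal F$. For $\gamma_1>1/2$, this is the minimax rate, because $\theta_2=\theta$.*

The choice $k=n$ in part (a) corresponds to no truncation of the response.

**Remark 2.** Part (a) applies to every local minimizer of the group SCAD criterion in equation (2.4) of Cai, Xue and Cao (2022). The penalty levels must be bounded by a sequence tending to zero. The truncation levels in $\{1,\ldots,n\}$ may depend on the data in any way, provided that the least-squares solution is unique.

Indeed, suppose that the squared error of such a minimizer is below $cn^{-\theta_2}$. Then all its group norms are bounded away from zero, so the penalty is locally constant for large $n$. The minimizer is therefore the least-squares fit. This fit has the form $\hat\Pi_k\check B$, where $\check B$ is one of $n^p$ linear smoothers.

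## 4. An Example

Take $\alpha_1=\alpha_2=2$, the eigenvalue decay of Brownian motion, and $\gamma_2=3$. The consistency theorem of Cai, Xue and Cao (2022) requires $\gamma_1>2$, and their Remark 1 gives the rate $n^{-9/16}$ for $\gamma_1\ge5$. Table 1 shows what is possible under (A1)–(A4).

**Table 1.** Rates for $\alpha_1=\alpha_2=2$ and $\gamma_2=3$.

| Range of $\gamma_1$ | Minimax rate | Best truncated linear smoother |
|---|---|---|
| $\gamma_1>1/2$ | $n^{-5/8}$ | $n^{-5/8}$ |
| $-1/3<\gamma_1<1/2$ | $n^{-5/8}$ | $n^{-(7+6\gamma_1)/16}$ |
| $\gamma_1=-1/3$ | $n^{-5/8}\log n$ | $n^{-5/16}$ |
| $-7/6<\gamma_1<-1/3$ | $n^{-(7+6\gamma_1)/8}$ | $n^{-(7+6\gamma_1)/16}$ |
| $\gamma_1\le-7/6$ | no uniform consistency | no uniform consistency |

The case $\gamma_1=0$ says only that every response score satisfies the Hall–Horowitz smoothness condition with a common constant. The whole surface is then estimable at the rate $n^{-5/8}$ of a single score, whereas a common truncation level gives $n^{-7/16}$. The levels $m_k$ in (2.3) rise from order $n^{1/8}$ for the first response component to order $n^{3/8}$ for the last.

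## 5. Conclusion

Under (A1)–(A4), the condition $\gamma_1>\alpha_1/2+1$ can be relaxed to $\gamma_1>\gamma_{\rm rate}$ for estimation at the scalar-response rate. It can be relaxed to $\gamma_1>\gamma_{\rm cons}$ for uniformly consistent estimation and selection. Neither threshold can be lowered. For $\gamma_{\rm cons}<\gamma_1<1/2$, the FPCA of the response improves on every linear smoother when it is used to allocate predictor components.

Our upper bounds use sub-Gaussian tails and tuning that depends on the parameters of the class. We have not studied adaptation. We also do not claim that the signal size in Theorem 1(d) is the smallest that permits selection.

## Appendix

### A. Proof for Theorem 1

Unless stated otherwise, assume $\gamma_1\le1/2$. Then $u=\alpha_1-2\gamma_1>0$ and
$$r_n(k,l)=k^{-\alpha_1}l^{\alpha_2}\min\{k^ul^{-v},(n+k+l)^{-1}\}.$$
The case $\gamma_1>1/2$ is treated at the end of this section. We need four lemmas.

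**Lemma 1.** *For every law in $\mathcal F$, the following hold.*

(i) *$BP_LB^*\preceq A^2L^{\alpha_2}W$ for $L\ge1$. In particular, $\|\Pi B\psi_{jl}\|^2\le A^2l^{\alpha_2}\|W^{1/2}\Pi\|_{\rm op}^2$ for every orthogonal projection $\Pi$.*

(ii) *For integers $K,L\ge1$, the sum of $\sum_jb_{jkl}^2$ over $[K,2K)\times[L,2L)$ is at most $C$ times the sum of $r_1(k,l)$ over this rectangle.*

(iii) *Fix $c\in(0,1]$, and let $\mathcal R(c)=\{(k,l):k\ge cn\text{ or }l\ge cm_k\}$. The sum of $\sum_jb_{jkl}^2$ over $\mathcal R(c)$ is at most $C_cR_n$.*

**Proof of Lemma 1.** We have $P_L\preceq AL^{\alpha_2}D\preceq A^2L^{\alpha_2}\Gamma$, so (i) follows from (2.2).

By (i), the block of $B$ on the rectangle has squared operator norm at most $CK^{-\alpha_1}L^{\alpha_2}$. Its rank is at most $p\min(K,L)\le2pKL/(K+L)$. Taking the smaller of the resulting bound and the bound from (A3) gives (ii).

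For (iii), partition $\mathbb N^2$ into dyadic rectangles. If a rectangle contains a point with $k+l\ge cc_0n/2$, then $r_1\le C_cr_n$ on it, and (ii) applies. Any remaining point of $\mathcal R(c)$ has $k+l<n$ and $l\ge c(nk^u)^{1/v}/2$. At such a point, $k^{-2\gamma_1}l^{-2\gamma_2}\le C_cr_n(k,l)$, and (A3) applies. ∎

The next lemma is a relative form of the argument of Davis and Kahan (1970); see Jirak and Wahl (2020) for related bounds.

**Lemma 2.** *Let $S$ and $\hat S$ be positive semidefinite compact operators, with eigenvalues $s_i$ and $\hat s_i$, where $A^{-1}\le i^\alpha s_i\le A$ and $\alpha>1$. Let $E_x$ and $\hat E_x$ project onto their eigenvectors of index at most $x$. Let $m\ge1$ be an integer, $\mu=m^{-\alpha}$, and $M=4A^2$. Suppose that $\pm(\hat S-S)\preceq\delta(S+\mu)$, with $\delta\le1/(4A)$. Then:*

(i) *$\|(S+\mu)^{1/2}(I-\hat E_{m-1})\|_{\rm op}^2\le4A\mu$, and $\langle f,Sf\rangle\ge\mu\|f\|^2/(5A)$ for $f\in{\rm ran}\,\hat E_m$;*

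(ii) *$\|\hat E_m(I-E_{Mm})\|_{\rm op}+\|(I-\hat E_m)E_{m/M}\|_{\rm op}\le C\delta$.*

**Proof of Lemma 2.** The min–max principle gives $\mu/(2A)\le\hat s_m\le2A\mu$. Moreover, $S+\mu\preceq\frac43(\hat S+\mu)$ and $(1+\delta)S\succeq\hat S-\delta\mu$. These inequalities imply (i).

Write $\Delta=\hat S-S$, $F_1=\hat E_m(I-E_{Mm})$, and $F_2=(I-\hat E_m)E_{m/M}$. With $^+$ denoting the pseudoinverse,
$$F_1=(\hat S\hat E_m)^+F_1S+(\hat S\hat E_m)^+\Delta(I-E_{Mm}),$$
$$F_2=\hat SF_2(SE_{m/M})^+-(I-\hat E_m)\Delta(SE_{m/M})^+.$$
We have $s_i\le\hat s_m/2$ for $i>Mm$, and $s_i\ge2\hat s_m$ for $i\le m/M$. Thus, in each identity, the first term on the right has at most half the operator norm of the left side.

In the second terms, write $\Delta=(S+\mu)^{1/2}\Delta_0(S+\mu)^{1/2}$, where $\|\Delta_0\|_{\rm op}\le\delta$. The product of $(S+\mu)^{1/2}$ with either pseudoinverse has norm at most $C\mu^{-1/2}$. Its product with $I-E_{Mm}$ or $I-\hat E_m$ has norm at most $C\mu^{1/2}$. This proves (ii). ∎

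We use Theorem 9 of Koltchinskii and Lounici (2017). Suppose that a centered random element of a Hilbert space has covariance $\Sigma$ and is sub-Gaussian as in (A1). Then, for $z\ge1$, its empirical covariance satisfies
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C\|\Sigma\|_{\rm op}\Big\{\sqrt{\frac{r+z}n}+\frac{r+z}n\Big\},\qquad r=\frac{{\rm tr}\,\Sigma}{\|\Sigma\|_{\rm op}},$$
with probability at least $1-e^{-z}$.

Let $\delta_Y(m)$ and $\delta_X(m)$ be the smallest numbers such that
$$\pm(\hat W-W)\preceq\delta_Y(m)(W+m^{-\alpha_1}),\qquad\pm(\hat\Gamma-\Gamma)\preceq\delta_X(m)(D+m^{-\alpha_2}).$$
Both are nondecreasing in $m$. By (A2) and (2.2), the covariances of $(W+m^{-\alpha_1})^{-1/2}Y$ and $(D+m^{-\alpha_2})^{-1/2}\boldsymbol X$ have operator norm at most $p$ and trace at most $Cm$. Hence
$$\mathbb E\delta_Y^2(m)+\mathbb E\delta_X^2(m)\le Cm/n,\qquad1\le m\le n.\tag{A.1}$$
Taking $z=c_0n$, with $c_0$ small, shows that
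$$\mathcal E=\{\max(\delta_Y(k_n),\delta_X(k_n))\le1/(12A^2)\}$$
has probability at least $1-2e^{-c_0n}$. On $\mathcal E$, Lemma 2 applies to $W$ and to every $C_{X_j}$, for all $m\le k_n$.

**Lemma 3.** *Let $(m_k)$ be any nondecreasing sequence in $\{1,\ldots,k_n\}$ with $m_{2k}\le Cm_k$. Before the cutoff at $\|\tilde B\|>n$, the estimator (2.4) satisfies*
$$\mathbb E(\|\tilde B-B\|^21_{\mathcal E})\le\frac Cn\sum_{k\le k_n}k^{-\alpha_1}m_k^{\alpha_2+1}+C\,\mathbb E\{(I_1+I_2)1_{\mathcal E}\},$$
*where $I_1=\sum_{k\le k_n}\|(I-P_{m_k/M})B^*\hat\phi_k\|^2$ and $I_2=\|(I-\hat\Pi_{k_n})B\|^2$.*

**Proof of Lemma 3.** Put $h_k=B^*\hat\phi_k$, so that $\|\tilde B-B\|^2=\sum_{k\le k_n}\|\tilde b_k-h_k\|^2+I_2$. Work on $\mathcal E$, fix $k$, and write $m=m_k$, $\mu=m^{-\alpha_2}$, and $\|f\|_\mu^2=\langle f,(D+\mu)f\rangle$.

For $f\in{\rm ran}\,\hat P_m$, Lemma 2(i) and (A4) give $\|f\|_\mu^2\le6A^2\langle f,\Gamma f\rangle$. Therefore, $\|f\|_\mu^2\le12A^2\langle f,\hat\Gamma f\rangle$. We also have $\hat\Gamma\preceq(p+1)(D+\mu)$.

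Let $V=n^{-1}\sum_i\boldsymbol X_i\otimes\epsilon_i$, and take $f=\tilde b_k-\hat P_mh_k$. The normal equations give
$$\langle f,\hat\Gamma f\rangle=\langle f,\hat\Gamma(I-\hat P_m)h_k\rangle+\langle f,V\hat\phi_k\rangle.$$
By the Cauchy–Schwarz inequality,
$$\|f\|_\mu\le C\|(I-\hat P_m)h_k\|_\mu+C\|(D+\mu)^{-1/2}V\hat\phi_k\|.$$
Using $\mu\|f\|^2\le\|f\|_\mu^2$ and Lemma 2(i), we obtain
$$\|\tilde b_k-h_k\|^2\le C\|(I-\hat P_m)h_k\|^2+C\mu^{-1}\|(D+\mu)^{-1/2}V\hat\phi_k\|^2.\tag{A.2}$$

Lemmas 1(i) and 2(i) yield $\|P_mh_k\|^2\le Cm^{\alpha_2}\langle\hat\phi_k,W\hat\phi_k\rangle\le Cm^{\alpha_2}k^{-\alpha_1}$. Thus, by Lemma 2(ii),
$$\|(I-\hat P_m)h_k\|^2\le2\|(I-P_{m/M})h_k\|^2+C\delta_X^2(m)m^{\alpha_2}k^{-\alpha_1}.$$
Together with (A.1), this handles the first term of (A.2).

Sum the second term over $K\le k<2K$, $k\le k_n$, where $K\le k_n$ is a power of two. These $\hat\phi_k$ are orthonormal and lie in the range of $I-\hat\Pi_{K-1}$. By Lemma 2(i), the sum is at most
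$$Cm_K^{\alpha_2}K^{-\alpha_1}\big\|(D+m_K^{-\alpha_2})^{-1/2}V(W+K^{-\alpha_1})^{-1/2}\big\|^2.$$
Because $\epsilon$ is independent of $\boldsymbol X$ and $C_\epsilon\preceq W$, the squared norm has expectation
$$n^{-1}{\rm tr}\{\Gamma(D+m_K^{-\alpha_2})^{-1}\}\,{\rm tr}\{C_\epsilon(W+K^{-\alpha_1})^{-1}\}\le Cm_KK/n.$$
Summing over $K$ completes the proof. ∎

All the lower bounds use one random matrix. For even $K$ and $L$, let $\mathcal M$ be the space of real $K\times L$ matrices made of $2\times2$ cells $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. Identifying a cell with $x+{\rm i}y$ identifies $\mathcal M$ with the complex $K/2\times L/2$ matrices.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ and a random $Z\in\mathcal M$, with convex support, such that:*

(i) *$|Z_{kl}|\le1$ and $\|Z\|_{\rm op}\le C_1\sqrt{K+L}$;*

(ii) *$\Pr(\|Z-Z_0\|^2\le c_1KL)\le e^{-KL}$ for every real $K\times L$ matrix $Z_0$;*

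(iii) *$\mathbb Ee^{f(Z)-\mathbb Ef(Z)}\le e^{C_f^2/2}$ whenever $f$ is $C_f$-Lipschitz on the support;*

(iv) *the law of $Z$ is invariant under multiplication by unit complex numbers, and $\mathbb EZ^TZ\succeq(c_1K/2)I_L$.*

**Proof of Lemma 4.** Start from the standard Gaussian law on $(\mathcal M,\|\cdot\|)$, and condition every complex entry to lie in the unit disc. The complex entries are then independent, centered, and bounded. The standard norm bound for such matrices (Vershynin (2018, Theorem 4.4.5)), applied to the real and imaginary parts, gives $\|Z\|_{\rm op}\le C_1\sqrt{K+L}$ with probability at least $1/2$. Condition on this event as well. This gives (i).

The resulting density on the $KL/2$-dimensional space $\mathcal M$ is at most $C^{KL}$. A ball of radius $\sqrt{c_1KL}$ meets $\mathcal M$ in a set of volume at most $(Cc_1)^{KL/4}$. A small $c_1$ gives (ii).

A standard Gaussian law conditioned on a convex body is a 1-Lipschitz image of the standard Gaussian law (Caffarelli (2000)). Gaussian concentration therefore gives (iii).

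Finally, the law is unchanged when the complex columns are permuted or multiplied by separate unit complex numbers. Hence $\mathbb EZ^TZ$ is a multiple of $I_L$. Its trace is at least $c_1KL/2$ by (ii), which gives (iv). ∎

**Proof of Theorem 1(a).** Let $\ell(k)=\max\{(nk^u)^{1/v},k^q\}$. Then
$$l\ge\ell(k)\iff k^ul^{-v}\le1/\max(n,k,l),\tag{A.3}$$
with equality on the right at $l=\ell(k)$. For $l\ge\ell(k)$, we have $r_n(k,l)\asymp k^{-2\gamma_1}l^{-2\gamma_2}$. For smaller $l$, we have $r_n(k,l)\le k^{-2\gamma_1}\ell(k)^{-2\gamma_2}$, because $l^{\alpha_2}/(n+k+l)$ increases in $l$. Consequently,
$$\sum_lr_n(k,l)\asymp k^{-2\gamma_1}\ell(k)^{1-2\gamma_2}=\min\{n^{-\theta}k^{-2\gamma_1-\theta u},\ k^{-1-q\sigma}\}.\tag{A.4}$$

By (3.1), the second expression in the minimum is the smaller one exactly when $k\ge k_*=n^{1/\max(1,q)}$. Hence $R_n<\infty$ if and only if $\sigma>0$. In that case, the sum over $k>k_*$ is of order
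$$k_*^{-q\sigma}=n^{-\theta_1}=n^{-\theta}k_*^{1-2\gamma_1-\theta u}.$$
The remaining sum is of order $n^{-\theta}\sum_{k\le k_*}k^{-2\gamma_1-\theta u}$. Since $2\gamma_1+\theta u-1$ has the sign of $\gamma_1-\gamma_{\rm rate}$, the three cases follow. ∎

**Proof of Theorem 1(b).** The perturbations of $B$ must leave the eigenbasis of the response unchanged. Let $T$ be a finitely supported matrix with $\|T\|_{\rm op}\le1/2$. Take independent standard normal sequences $x_1,\ldots,x_p,e$, and set
$$y=Tx_1+(I-TT^T)^{1/2}e,\qquad X_j=\sum_ll^{-\alpha_2/2}x_{jl}\psi_{jl},\qquad Y=\sum_kk^{-\alpha_1/2}y_k\phi_k.\tag{A.5}$$
The covariance of $y$ is the identity, and $b_{1kl}=k^{-\alpha_1/2}l^{\alpha_2/2}T_{kl}$. Thus, the law belongs to $\mathcal F_0$ if $T_{kl}^2\le k^ul^{-v}$. Its Kullback–Leibler divergence from the law with $T=0$ is $-\frac12\log\det(I-TT^T)\le\|T\|^2$.

Choose an integer $Q\ge2$ with $Q^{u/v}\ge4$. For $i\ge0$ and a small $\zeta\in(0,1/4]$, put
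$$K_i=2Q^i,\quad L_i=2\lceil\ell(K_i)\rceil,\quad\tau_i^2=\zeta K_i^uL_i^{-v},\quad d_i=K_i^{1-2\gamma_1}L_i^{1-2\gamma_2}.$$
The rectangles $[K_i,2K_i)\times[L_i,2L_i)$ share no rows or columns. By (A.3) and (A.4),
$$\tau_i^2\le\zeta/\max(n,K_i,L_i),\qquad\sum_{i\ge0}d_i\asymp R_n.\tag{A.6}$$

For a finite index set $\mathcal I$, let $T$ equal $\tau_iZ_i$ on the $i$th rectangle, $i\in\mathcal I$, and zero elsewhere. The $Z_i$ are independent matrices from Lemma 4. If $\zeta$ is below a fixed constant, Lemma 4(i) and (A.6) show that every realization gives a law in $\mathcal F_0$.

Given $\check B$, let $\check Z_i$ have entries $k^{\alpha_1/2}l^{-\alpha_2/2}\langle\phi_k,\check B\psi_{1l}\rangle/\tau_i$ on the $i$th rectangle. Let $G_i=\{\|\check Z_i-Z_i\|^2\le c_1K_iL_i\}$. Then
$$\|\check B-B\|^2\ge2^{-\alpha_1}c_1\zeta\sum_{i\in\mathcal I}d_i1_{G_i^c}.\tag{A.7}$$

Let $\mathbb Q$ be the joint law of $T$ and the data. Let $\mathbb Q_i$ be the joint law when the data are generated with the $i$th block set to zero. The blocks involve independent coordinates, so ${\rm KL}(\mathbb Q\|\mathbb Q_i)\le n\tau_i^2K_iL_i\le\zeta K_iL_i$. Under $\mathbb Q_i$, the matrix $Z_i$ is independent of the data, and hence $\mathbb Q_i(G_i)\le e^{-K_iL_i}$. The data-processing form of Fano's inequality gives
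$$\mathbb Q(G_i)\le\frac{{\rm KL}(\mathbb Q\|\mathbb Q_i)+\log2}{K_iL_i}\le\zeta+\frac{\log2}4\le\frac12.$$

The sum in (A.7) is bounded by $d=\sum_{i\in\mathcal I}d_i$ and has mean at least $d/2$. It is therefore at least $d/4$ with probability at least $1/3$. Hence
$$\sup_{\mathcal F_0}\Pr\Big(\|\check B-B\|^2\ge c\sum_{i\in\mathcal I}d_i\Big)\ge\frac13.\tag{A.8}$$
Choosing $\mathcal I$ large and using (A.6) proves the claim. ∎

**Proof of Theorem 1(c) and (d).** If $k\le2k_n$ and $l\le m_k$, then $k^ul^{-v}\ge1/n$ and $n+k+l\le4n$. Therefore,
$$\frac1n\sum_{k\le2k_n}\sum_{l\le m_k}k^{-\alpha_1}l^{\alpha_2}\le4R_n.\tag{A.9}$$
This bounds the first term in Lemma 3. We now bound $I_1$ and $I_2$ on $\mathcal E$.

Let $\kappa_l$ be the number of $k\le k_n$ with $m_k<Ml$. Since $m_k$ is nondecreasing,
$$I_1=\sum_{j,l}\|\hat\Pi_{\kappa_l}B\psi_{jl}\|^2.$$
If $\kappa_l=k_n$, the whole column $\{(k,l):k\ge1\}$ lies in $\mathcal R(c)$ for a small $c$. By Lemma 1(iii), these columns contribute at most $CR_n$.

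If $1\le\kappa_l<k_n$, Lemmas 2(ii) and 1(i) give
$$\|\hat\Pi_{\kappa_l}B\psi_{jl}\|^2\le2\sum_{k\le M\kappa_l}b_{jkl}^2+C\delta_Y^2(\kappa_l)\kappa_l^{-\alpha_1}l^{\alpha_2}.$$
For $k\le M\kappa_l$, we have $m_k\le Cm_{\kappa_l}<CMl$. Thus, the first terms again involve only $\mathcal R(c)$, and sum to at most $CR_n$. By (A.1), the second term has expectation at most $Cn^{-1}\sum_{\kappa_l<k\le2\kappa_l}k^{-\alpha_1}l^{\alpha_2}$. Here $l\le m_k$, so (A.9) bounds the total by $CR_n$.

In $I_2=\sum_{j,l}\|(I-\hat\Pi_{k_n})B\psi_{jl}\|^2$, the columns with $l>m_{k_n}$ lie in $\mathcal R(c)$. For $l\le m_{k_n}$, Lemmas 1(i) and 2(i) give
$$\|(I-\hat\Pi_{k_n})B\psi_{jl}\|^2\le Ck_n^{-\alpha_1}l^{\alpha_2}\le\frac Cn\sum_{k_n<k\le2k_n}k^{-\alpha_1}l^{\alpha_2}.\tag{A.10}$$
Thus, $I_2\le CR_n$ by (A.9).

Lemma 1(ii) gives $\|B\|^2\le CR_1<\infty$. For large $n$, replacing $\tilde B$ by zero when $\|\tilde B\|>n$ therefore cannot increase the loss. After this replacement, $\mathcal E^c$ contributes at most $Cn^2e^{-c_0n}=o(R_n)$ to the risk. This proves (c).

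Both conclusions of (d) hold on $\{\|\tilde B-B\|\le\lambda_n\}$, so (d) follows from Markov's inequality. ∎

**The case $\gamma_1>1/2$.** The sum $R_n$ lies between its row $k=1$, which does not depend on $\gamma_1$, and its value at $\gamma_1=1/2$. Both are of order $n^{-\theta}$. The class $\mathcal F$ is contained in the class for $\gamma_1=1/2$, which gives (c) and (d). For (b), use the construction for $\gamma_1=1/2$ with $\mathcal I=\{0\}$. It involves only rows 2 and 3, so (A3) holds after $\zeta$ is reduced by a constant factor. Since $d_0\asymp n^{-\theta}$, the proof of Theorem 1 is complete. ∎

### B. Proof for Theorem 2

Now $\sigma\le0$, so $R_n=\infty$ by (A.4). Part (a) follows from (A.6) and (A.8), whose proofs did not use the finiteness of $R_n$.

For (b), we use the second-moment method. Fix $n$ and let $J\to\infty$. Take the prior from the proof of Theorem 1(b), with $\mathcal I=\{J,\ldots,2J-1\}$ and $\zeta=J^{-2/3}$. For large $J$ and $i\in\mathcal I$, we have $\ell(K_i)=K_i^q$, and hence $d_i\ge cK_i^{-q\sigma}\ge c$. By (A.7) with $\check B=0$ and Lemma 4(ii),
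$$\|\beta_1\|^2\ge c\zeta J=cJ^{1/3}$$
with prior probability tending to one. It therefore suffices to show that the mixture law of the data converges to $\Pr_0$ in total variation.

Let $\Sigma$ and $\Sigma'$ be within $1/2$ of $I$ in operator norm. Under $N(0,I)$, the product of the likelihood ratios of $N(0,\Sigma)$ and $N(0,\Sigma')$ has expectation $\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-1/2}$. Applying this to the relevant coordinates of $(y,x_1)$, the chi-squared divergence of the mixture from $\Pr_0$ satisfies
$$1+\chi^2=\prod_{i\in\mathcal I}\mathbb E\det(I-\tau_i^2Z_iZ_i'^T)^{-n},$$
where $Z_i'$ is an independent copy of $Z_i$.

Fix $Z_i'$, and let $f(Z)=-n\log\det(I-\tau_i^2ZZ_i'^T)$. On the convex support, $\|\tau_i^2ZZ_i'^T\|_{\rm op}\le1/4$. By (A.6), the gradient of $f$ has norm at most
$$\tfrac43n\tau_i^2\|Z_i'\|\le\tfrac43n\tau_i^2\sqrt{K_iL_i}\le2n\zeta.$$

The real determinant equals $\prod_r|1-z_r|^2$, where the $z_r$ are the eigenvalues of the complex matrix $\tau_i^2ZZ_i'^*$. Multiplying $Z$ by $e^{{\rm i}\varphi}$ multiplies each $z_r$ by $e^{{\rm i}\varphi}$. Since $\int_0^{2\pi}\log|1-e^{{\rm i}\varphi}z|\,d\varphi=0$ for $|z|<1$, Lemma 4(iv) gives $\mathbb Ef(Z_i)=0$. Lemma 4(iii) now yields
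$$1+\chi^2\le\exp(2Jn^2\zeta^2)=\exp(2n^2J^{-1/3})\to1.$$
This proves (b). ∎

### C. Proof for Theorem 3

**Proof of part (a).** Since $0<\sigma<2\gamma_2-1$, we have $\theta_2<\theta$. The ratio $\theta_1/\theta_2=\min(q,1)(\sigma+\alpha_2+1)$ equals $\alpha_1$ if $q\le1$, and exceeds 2 otherwise. Hence $\theta_2<\theta_1$.

*The laws.* Choose even integers $L\asymp n^{1/(\sigma+\alpha_2+1)}$ and $K\asymp L^{1/q}$. Note that $L=o(n)$. Put $\tau^2=\zeta K^uL^{-v}$, which is of order $\zeta/\max(K,L)$ by (3.1). In (A.5), let $T=\tau Z$ on $[K,2K)\times[L,2L)$, and replace the first response coordinate by
$$y_1=(4p)^{-1/2}\sum_jx_{j1}+(3/4)^{1/2}e_1.$$
For a small fixed $\zeta$, every realization gives a law in $\mathcal F_0$ with $\|\beta_j\|\ge(4p)^{-1/2}$ for all $j$.

Let $B_1$ be the part of $B$ that comes from $T$, and let $\omega^2=L^{\alpha_2}/n$. Then
$$\|B_1\|^2\le CK^{1-\alpha_1}L^{1+\alpha_2}\tau^2\asymp L^{-\sigma}\asymp L\omega^2\asymp n^{-\theta_2}.\tag{C.1}$$
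We work under the joint law of $Z$ and the data. Under this law, $Z$ is independent of the predictors.

Let $\mathsf Y$, $\mathsf X$, and $\mathsf E$ be the operators on $\mathbb R^n$ with columns $Y_i$, $\boldsymbol X_i$, and $\epsilon_i$. Let $\Psi:\mathbb R^L\to\mathcal H$ have columns $\psi_{1l}$, $L\le l<2L$. For a suitable sign of $\hat\phi_1$, with probability tending to one,
$$\|\hat\phi_1-\phi_1\|\le\frac{C\log n}{\sqrt n},\qquad\|\mathsf Y\|_{\rm op}\le\sqrt{2n},\qquad\|\Psi^*\mathsf X\|_{\rm op}\le\frac2\omega.\tag{C.2}$$
The first two bounds follow from $\mathbb E\|\hat W-W\|^2\le C/n$ and the gap $w_1-w_2>0$. The third holds because an $L\times n$ standard Gaussian matrix has norm at most $2\sqrt n$ with probability tending to one. Assume (C.2) from now on.

For a linear smoother, $\check B\Psi=\mathsf YG$, where the $n\times L$ matrix $G$ depends only on the predictors. Fix a small $c_2\in(0,1)$. At least half of the singular values of $G$ lie on one side of $c_2\omega$. We can thus write $GU=U'\Lambda$, where $U$ and $U'$ have $L/2$ orthonormal columns, and the diagonal entries of $\Lambda$ are either all at least $c_2\omega$ or all at most $c_2\omega$. These matrices depend only on the predictors. For every $k$,
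$$\|\hat\Pi_k\check B-B\|\ge\|\hat\Pi_k\mathsf YU'\Lambda-B_1\Psi U\|.\tag{C.3}$$

*Case 1: large singular values.* Take the $\hat\phi_1$ component in (C.3). Since $B_1^*\phi_1=0$, (C.2) bounds the right side below by
$$c_2\omega\big(\|U'^T\mathsf Y^*\phi_1\|-C\log n\big)-Cn^{-1/2}\log n.$$
Given $Z$ and the predictors, $U'^T\mathsf Y^*\phi_1$ is Gaussian with covariance $\frac34I_{L/2}$. Whatever its mean, its norm is at least $c\sqrt L$ except with probability $e^{-cL}$. Since $\log n=o(\sqrt L)$ and $n^{-1/2}\le\omega$, the error is then at least $cc_2\omega\sqrt L$ for all $k$.

*Case 2: small singular values.* Apply $I-\hat\Pi_1$ in (C.3). This projection commutes with $\hat\Pi_k$, so the error is at least
$$\|(I-\hat\Pi_1)B_1\Psi U\|-\|(I-\hat\Pi_1)\mathsf YU'\Lambda\|.$$
By (C.2), replacing $\hat\Pi_1$ with $\Pi_1$ changes this expression by at most $C\omega\log n$. Also, $(I-\Pi_1)\mathsf Y=B_1\Psi\Psi^*\mathsf X+(I-\Pi_1)\mathsf E$. The error is therefore at least
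$$\|B_1\Psi U\|-2c_2\|B_1\|-c_2\omega\|\mathsf EU'\|-C\omega\log n.\tag{C.4}$$

Given $Z$ and the predictors, $\mathsf EU'$ has $L/2$ independent $N(0,C_\epsilon)$ columns, and ${\rm tr}\,C_\epsilon\le C$. Hence $\|\mathsf EU'\|\le C\sqrt L$, except with probability $e^{-cL}$.

Let the columns of $U''$ be an orthonormal basis for the range of ${\rm diag}(l^{\alpha_2/2})_{L\le l<2L}\,U$. Then
$$\|B_1\Psi U\|\ge\tau(2K)^{-\alpha_1/2}L^{\alpha_2/2}\|ZU''\|.$$
Given the predictors, $\|ZU''\|$ is a 1-Lipschitz function of $Z$ with second moment at least $c_1KL/4$. By Lemma 4(iii), its variance is at most one, and it exceeds $c\sqrt{KL}$ except with probability $e^{-cKL}$.

By (C.1), the quantity (C.4) is then at least $(c-Cc_2)\omega\sqrt L-C\omega\log n$, where $c$ and $C$ do not depend on $c_2$. Choose $c_2<c/(2C)$.

In both cases, the squared error is at least $cn^{-\theta_2}$ for all $k$. The exceptional probabilities, summed over $\mathcal L_n$, are at most $2n^\nu e^{-cL}\to0$. The conclusion thus holds on average over $Z$, and hence for some realization of $Z$ at each $n$. ∎

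**Proof of part (b).** Write $m$ for the common level. Lemma 3 and the first inequality in (A.10) give
$$\mathbb E(\|\tilde B-B\|^21_{\mathcal E})\le Cm^{\alpha_2+1}/n+C\|B(I-P_{m/M})\|^2.$$
If $\gamma_1>1/2$, the last term is $O(m^{1-2\gamma_2})=O(m^{-\sigma})$ by (A3).

If $\gamma_1<1/2$, split the sum over $k$ at $K=l^{1/q}$. By (3.1),
$$\sum_kr_1(k,l)\le CK^{1-2\gamma_1}l^{-2\gamma_2}+C\frac{K^{1-\alpha_1}l^{\alpha_2}}{K+l}\le Cl^{-1-\sigma}.$$
Lemma 1(ii) again bounds the last term by $Cm^{-\sigma}$. The stated choice of $m$ makes both terms $O(n^{-\theta_2})$. The event $\mathcal E^c$ is handled as in Theorem 1(c). ∎

## References

Baker, C. R. (1973). Joint measures and cross-covariance operators. *Trans. Amer. Math. Soc.* **186**, 273–289.

Benatia, D., Carrasco, M. and Florens, J.-P. (2017). Functional linear regression with functional response. *J. Econometrics* **201**, 269–291.

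Breiman, L. and Friedman, J. H. (1997). Predicting multivariate responses in multiple linear regression. *J. R. Stat. Soc. Ser. B* **59**, 3–54.

Brown, P. J. and Zidek, J. V. (1980). Adaptive multivariate ridge regression. *Ann. Statist.* **8**, 64–74.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547–563.

Cai, X., Xue, L. and Cao, J. (2022). Variable selection for multiple function-on-function linear regression. *Statist. Sinica* **32**, 1435–1465.

Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* **19**, 2627–2651.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

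Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *J. Multivariate Anal.* **163**, 15–36.

Jin, J., Lu, Y., Blanchet, J. and Ying, L. (2022). Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430.

Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.* **148**, 479–494.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–133.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* **140**, 395–402.

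Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* **113**, 1601–1611.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33**, 2873–2903.
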